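# Two-Dimensional Spatial Multiple Testing for Arbitrary Signals: Uniform FDR Control and the Exact Cost of the Cutoff Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2d-SMT procedure of Deng, He and Zhang rejects a location when its own statistic and a statistic pooled from its neighbors both exceed data-driven cutoffs. Its false discovery rate (FDR) is known to be asymptotically controlled when the signal is dense and satisfies several limiting and domination conditions. We show that some restriction on the signal is necessary: under pure white noise the FDR of 2d-SMT tends to one. We then replace its estimate of the number of false rejections by a conditional estimate plus an offset $a_m$, where $m$ is the number of locations. If $a_m/\log\log m\to\infty$, the resulting procedure asymptotically controls both the FDR and the false discovery proportion, uniformly over all mean vectors. The Gaussian noise may have long-range dependence and an estimated covariance. This order of the offset is sharp. Under a nondegeneracy condition, if $a_m/\log\log m\to c$, the worst-case FDR at nominal level $q$ converges to $\min[1,\,q/\{c\log(1+1/c)\}]$. Uniform control extends to data-driven groupwise weights. For nonnegative signals, dense or sparse, the procedure asymptotically matches the best pair of cutoffs chosen in hindsight at any level below $q$.

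*Keywords:* False discovery rate; Long-range dependence; Poisson approximation; Side information; Sparse signals.

## 1. Introduction

Effects in brain images, genomes and environmental maps tend to occupy contiguous regions, so the observations around a location say something about the location itself. The analyst seldom knows whether the effects cover much of the domain, a few patches, or nothing. An error guarantee for spatial testing should therefore hold in all of these cases.

Spatial structure has been brought into FDR control (Benjamini and Hochberg, 1995) through models for the signal field (Sun et al., 2015) and through adaptive weights (Li and Barber, 2019; Cai et al., 2022). Another approach gives each hypothesis two statistics and uses a rejection region in the plane. Chi (2008) treated a nested family of regions fixed in advance. Du and Zhang (2014), Yi et al. (2021) and Roy et al. (2022) let the data choose the region and proved asymptotic guarantees with a fixed proportion of signals.

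Deng, He and Zhang (2026), henceforth DHZ, developed this approach for spatial data. Their 2d-SMT procedure estimates the number of false rejections by nonparametric empirical Bayes. It then maximizes the number of rejections over pairs of cutoffs. Their Theorem 1 gives $\limsup\mathrm{FDR}\le q$ under ten assumptions, four of which restrict the unknown signal:

- The neighborhood means have a compactly supported limiting distribution.
- The null proportion converges to a number in $(0,1)$.
- The rejection proportions converge, and the null one is dominated by the quantity that the empirical Bayes step estimates.
- Certain fixed cutoffs are strictly feasible in the limit.

Later work does not remove these restrictions. Han and Zhang (2026) and Chen et al. (2026) analyze the empirical Bayes estimator under much more general dependence, but the obstacles described below already occur for independent noise. Worst-case results under Gaussian dependence (Dobriban, 2026; Lei, 2026; Shang and Guo, 2026) concern the BH procedure, which has a single cutoff. Conditional calibration (Fithian and Lei, 2022) gives finite-sample control, but requires the entire correlation matrix to be known.

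This paper makes three contributions. First, we give a two-cutoff procedure whose guarantee needs no assumption on the signal. It holds uniformly over $\mu\in\mathbb R^m$ and covers the false discovery proportion (FDP) as well as its mean. It also covers data-driven groupwise weights, whereas DHZ left the theory of weighted two-dimensional procedures open. The procedure changes their estimate of the number of false rejections, and Proposition 1 shows that a change is unavoidable. Second, we determine the exact cost of searching over two cutoffs. With an offset $a_m\sim c\log\log m$,

$$
\sup_{\mu\in\mathbb R^m}\mathrm{FDR}\ \longrightarrow\ \min\Big\{1,\ \frac{q}{c\log(1+1/c)}\Big\}.
$$

The limit is the same for every covariance in a class that includes long-range dependence. Third, we prove an oracle power property for dense and sparse signals.

Several ingredients come from earlier work. We condition on the Gaussian residual used by Fithian and Lei (2022). Roy et al. (2022) also estimate false rejections in a rectangle by summing conditional null probabilities. Our weighting of the summands is the termwise form of the correction of Storey (2002), as in Lei and Fithian (2016) and Li and Barber (2019). The factor $1/\{c\log(1+1/c)\}$ is the constant of Katsevich and Ramdas (2020, Theorem 4) for one nested path of rejection sets, evaluated at error probability $1/\log m$. Iterated logarithms are also familiar from limit theorems for weighted multivariate empirical distribution functions of independent data (Einmahl and Mason, 1985; Giné and Koltchinskii, 2006). What we add is that this constant is the exact worst case for the two-cutoff search, with arbitrary nuisance means and dependent noise.

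Section 2 describes the procedure, and Section 3 its implementation. Section 4 states the asymptotic results, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Method

We observe $X(s)=\mu(s)+W(s)$ on a set $\mathcal S$ of $m$ locations, where $W$ is a centered Gaussian field. At each location we test $\mu(s)\le0$ against $\mu(s)>0$. Let $\mathcal S_0$ be the set of nulls and $m_1=m-|\mathcal S_0|$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\ell=\ell_m=\log\log m$. The nominal level $q\in(0,1)$ is fixed.

### 2.1 Motivation

Each location has a neighborhood $\mathcal N(s)\subseteq\mathcal S\setminus\{s\}$. Following DHZ, define the auxiliary and primary statistics

$$
T_1(s)=\frac1{\tau(s)}\sum_{v\in\mathcal N(s)}X(v),\qquad T_2(s)=\frac{X(s)}{\sigma(s)},
$$

where $\tau(s)$ and $\sigma(s)$ make the variances equal to one. Let $\rho(s)$ be their correlation.

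A cutoff $t=(t_1,t_2)$ rejects $s$ when $T_1(s)\ge t_1$ and $T_2(s)\ge t_2$. Let $R(t)$ count the rejections and $V(t)$ the false ones, and put $\mathrm{FDP}(t)=V(t)/\{1\vee R(t)\}$. The FDR is the expected FDP at the selected cutoff.

The 2d-SMT procedure maximizes $R(t)$ subject to an estimate of $V(t)$ being at most $q\{1\vee R(t)\}$. For white noise this estimate is

$$
\widehat\pi_0\Big\{m\bar\Phi(t_2)\int\bar\Phi(t_1-x)\,d\widehat G(x)+a_m\Big\},\qquad
\widehat\pi_0=\frac{\#\{s:T_2(s)<\lambda\}}{m\Phi(\lambda)}. \tag{2.1}
$$

Here $\widehat G$ is the nonparametric maximum likelihood estimate of a normal mixing distribution, fitted to $T_1(s)$ on a subset $\widetilde{\mathcal S}$ of size $\widetilde m$. The offset $a_m$ is $0$ in the theorem of DHZ and $q$ in their implementation.

**Proposition 1.** *Let $\mathcal S=\{1,\dots,m\}$, let $W$ be standard white noise, and let $\mathcal N(s)$ consist of the $\kappa$ nearest neighbors, with $\kappa\ge2$ even. Fix $\lambda$. Let $\widetilde{\mathcal S}$ be chosen independently of the data, with disjoint neighborhoods and $\widetilde m\to\infty$. Then 2d-SMT has the following properties.*

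*(i) If $\mu=0$ and $a_m$ is bounded, its FDR tends to one.*

*(ii) If $(1+a_m)\widetilde m=o(m)$, then $\liminf_m\sup_\mu\mathrm{FDR}\ge1-1/\kappa$.*

These examples lie outside the assumptions of DHZ, and they have different causes. In (i), the search visits many almost disjoint rectangles of equal null probability, and one of them is crowded by chance. In (ii), $\widehat G$ misses a small group of nulls with large neighborhood means. A growing offset addresses the first problem. The second calls for a different estimate.

### 2.2 A conditional estimate of the number of false rejections

If $\rho(s)<0$, we first replace $T_1(s)$ by $\{T_1(s)-\rho(s)T_2(s)\}/\{1-\rho^2(s)\}^{1/2}$ and reset $\rho(s)=0$. This step has no effect for nonnegative covariance functions, such as the Matérn family. From now on $\rho(s)\ge0$.

The residual $U(s)=T_1(s)-\rho(s)T_2(s)$ is independent of $T_2(s)$. When $\mu(s)=0$, the conditional probability of rejecting $s$ given $U(s)$ is

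$$
g_s(t)=P\{Z'\ge t_2,\ U(s)+\rho(s)Z'\ge t_1\mid U(s)\}
=\min\Big[\bar\Phi(t_2),\ \bar\Phi\Big\{\frac{t_1-U(s)}{\rho(s)}\Big\}\Big], \tag{2.2}
$$

where $Z'$ is an independent standard normal variable. If $\rho(s)=0$, the last term is read as $\mathbf 1\{U(s)\ge t_1\}$. Formula (2.2) does not involve the unknown means of the neighbors, so no mixing distribution is needed.

### 2.3 A feasible procedure

Given estimates of $\sigma(s)$, $\tau(s)$ and $\rho(s)$, carry out the steps above with the estimates in place of the true values. This gives $\widehat T_1(s)$, $\widehat T_2(s)$, $\widehat U(s)$ and $\widehat g_s(t)$. From here on, $R$, $V$ and FDP refer to these statistics. Set

$$
\widehat V(t)=\sum_{s\in\mathcal S}\frac{\mathbf 1\{\widehat T_2(s)<\lambda\}}{\Phi(\lambda)}\,\widehat g_s(t). \tag{2.3}
$$

Throughout, $\lambda=\lambda_m$ satisfies $\Phi(\lambda_m)\ell_m\to\infty$. Any fixed $\lambda$ qualifies.

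With $\mathcal T=[-\log m,\log m]^2$ and an offset $a_m\ge0$, define

$$
\mathcal F_q=\{t\in\mathcal T:\widehat V(t)+a_m\le qR(t)\},\qquad
\widehat t\in\arg\max_{t\in\mathcal F_q}R(t). \tag{2.4}
$$

We reject with the cutoff $\widehat t$, and reject nothing if $\mathcal F_q$ is empty. Let $\mathrm{FDR}_m(\mu)$ denote the FDR of this procedure.

### 2.4 Spatially varying cutoffs

Partition $\mathcal S$ in advance into $G_m$ groups. Let $\widehat V_i$ and $R_i$ be the contributions of group $i$ to $\widehat V$ and $R$. A *groupwise procedure* either rejects nothing or selects one cutoff $t^i\in\mathcal T$ for each group, in any data-dependent way, subject to

$$
\sum_i\widehat V_i(t^i)+a_m\le q\sum_iR_i(t^i). \tag{2.5}
$$

This includes the weighted cutoffs of DHZ (Section 2.7), truncated to $\mathcal T$, whenever the weights are constant within groups. The weights may be learned from the same data.

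## 3. Implementation Details

One evaluation of (2.3) takes $O(m)$ operations. Since $\widehat V$ is nonincreasing in each coordinate, it suffices to search cutoffs whose coordinates are observed statistics, truncated to $\mathcal T$.

The choices $a_m=\ell_m^2$ and $\Phi(\lambda_m)=\ell_m^{-1/2}$ meet the tuning requirements of Theorems 1(i) and 2. They do not depend on the constants in the assumptions below. Note that a nonempty rejection set always contains at least $a_m/q$ locations.

## 4. Asymptotic Results

The locations, neighborhoods and covariance may change with $m$. The constants $B\ge2$ and $b\ge1$ are fixed but may be arbitrarily large. Assumptions 2 and 3 refer to $\rho(s)$ before the sign adjustment of Section 2.2.

**Assumption 1 (Neighborhoods).** Each $\mathcal N(s)$ has between $1$ and $B$ elements, and each location lies in at most $B$ neighborhoods.

**Assumption 2 (Covariance).** For every $s$, we have $\sigma(s)\wedge\tau(s)\ge1/B$, $|\rho(s)|\le1-1/B$, and

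$$
\sum_{v\in\mathcal S}|\mathrm{cov}\{W(s),W(v)\}|^b\le B .
$$

**Assumption 3 (Estimation).** With probability tending to one, uniformly in $\mu$,

$$
\max_s\big\{|\widehat\sigma(s)/\sigma(s)-1|+|\widehat\tau(s)/\tau(s)-1|+|\widehat\rho(s)-\rho(s)|\big\}\le(\log m)^{-2}.
$$

Because $b$ is arbitrary, Assumption 2 allows covariances that decay like any negative power of the distance, including nonsummable ones. Assumption 3 is trivial for a known covariance. Its uniformity in $\mu$ is automatic when the covariance is estimated from differences between replicates. If it holds only over a subset of mean vectors, our upper bounds hold over that subset.

Apart from the bound on $|\rho(s)|$, these conditions follow from Assumptions 1–4 of DHZ, for the mean vector under consideration:

- Nearest-neighbor graphs in $\mathbb R^K$ have bounded in-degree, which gives Assumption 1.
- Near epoch dependence of size $-\alpha$ implies that the covariance at distance $d$ is $O(d^{-\alpha})$. Indeed, the two variables are within $O(d^{-\alpha})$ in $L_2$ of functions of independent innovations in disjoint balls of radius $d/3$. For separated locations the sum in Assumption 2 is then bounded for $b>K/\alpha$.
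- Their polynomial rate of covariance estimation implies Assumption 3.

The bound on $|\rho(s)|$ holds whenever the smallest eigenvalue of the covariance matrix is bounded away from zero. A nugget effect, as in the simulations of DHZ, is enough.

The last assumption is used only for the exact limit. Let $r(s,v)$ be the largest canonical correlation between $(T_1(s),T_2(s))$ and $(T_1(v),T_2(v))$. Call a set of locations *separated* if $r(s,v)\le1-1/B$ for all distinct $s,v$ in it.

**Assumption 4 (Nondegeneracy).** After removing at most $B$ locations, $\mathcal S$ is separated.

With a nugget effect, it suffices that $\mathcal N(s)\setminus\{v\}$ and $\mathcal N(v)\setminus\{s\}$ be nonempty and different for all remaining $s\ne v$. The indicator vectors of $\{s\}$, $\{v\}$, $\mathcal N(s)$ and $\mathcal N(v)$ are then linearly independent, with only finitely many possible Gram matrices. So the covariance matrix of the four statistics is uniformly positive definite. This covers the setting of Proposition 1.

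Define

$$
\psi(c)=\frac1{c\log(1+1/c)}\quad(c>0),\qquad\psi(0)=\infty .
$$

The function $\psi$ is continuous on $(0,\infty)$ and decreases strictly to $1$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $a_m/\log\log m\to\infty$, then for every $\varepsilon>0$,*

$$
\sup_{\mu\in\mathbb R^m}P\{\mathrm{FDP}(t)>q+\varepsilon\text{ for some }t\in\mathcal F_q\}\to0 .
$$

*In particular, $\limsup_m\sup_{\mu\in\mathbb R^m}\mathrm{FDR}_m(\mu)\le q$.*

*(ii) If Assumption 4 also holds and $a_m/\log\log m\to c\in[0,\infty)$, then*

$$
\lim_{m\to\infty}\sup_{\mu\in\mathbb R^m}\mathrm{FDR}_m(\mu)=\min\{1,\ q\psi(c)\}.
$$

Part (i) uses no counterpart of Assumptions 5–10 of DHZ. It covers the global null, every degree of sparsity, unbounded means, and nulls surrounded by strong signals.

Applying part (ii) along subsequences shows that, under Assumptions 1–4, the procedure has uniform asymptotic FDR control at level $q$ *if and only if* $a_m/\log\log m\to\infty$. The unfavorable mean vectors in the proof have only of order $\log\log m$ signals, so an analysis with a fixed signal proportion cannot detect them.

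**Corollary 1.** *Suppose Assumptions 1–3 hold, and put $u_m=a_m/G_m$. If $u_m/\ell_m\to\infty$ and $G_m^{8b}=o\{\Phi(\lambda_m)u_m\}$, then every groupwise procedure satisfies $\sup_\mu P(\mathrm{FDP}>q+\varepsilon)\to0$ for each $\varepsilon>0$. Hence $\limsup_m\sup_\mu\mathrm{FDR}\le q$.*

For a bounded number of groups, these conditions reduce to $a_m/\ell_m\to\infty$.

We turn to power. Let $\mathrm{PTD}(t)=\{R(t)-V(t)\}/m_1$ be the proportion of signals discovered, and define

$$
\mathrm{PTD}^*(q')=\max\{\mathrm{PTD}(t):t\in\mathcal T,\ \mathrm{FDP}(t)\le q'\},
$$

with $\max\emptyset=0$. This is the power of an oracle that sees both the data and the true status of each location before choosing its cutoffs.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $a_m/\ell_m\to\infty$ and $\lambda_m\to-\infty$. Consider any sequence of mean vectors $\mu\ge0$ with $m_1/a_m\to\infty$ and*

$$
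\lim_{h\downarrow0}\limsup_{m\to\infty}\frac{\#\{s:0<\mu(s)\le h\}}{m_1}=0. \tag{4.1}
$$

*Then $\mathrm{PTD}(\widehat t)\ge\mathrm{PTD}^*(q')-o_P(1)$ for every $q'\in(0,q)$.*

In this setting the procedure is asymptotically at least as powerful as any rule with cutoffs in $\mathcal T$ whose FDP stays below some $q'<q$. The comparison applies to 2d-SMT and to BH whenever they meet that FDP bound. For bounded means, the restriction to $\mathcal T$ loses no rejection set, with probability tending to one. Section S.4.2 gives a sparse example in which our power tends to one, while thresholding the primary statistic alone has vanishing power.

## 5. Discussion

The two-cutoff search behaves like a search over $\log m$ independent nested families of rejection regions. This is why the offset must exceed order $\log\log m$. Once it does, neighboring information can be used with no condition on the signal.

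The results have limits. They are asymptotic, their error terms decrease slowly for the smallest offsets, and we have not studied finite-sample performance. Theorem 1 allows negative null means, but Theorem 2 does not, and (2.3) can be conservative when they occur. Corollary 1 covers weights that are constant on a prespecified partition. Kernel-smoothed weights remain open.

# Supplementary Material

Section S.1 states two main lemmas and deduces Theorem 1 and Corollary 1. Section S.2 proves the main lemmas from three preliminary ones, which are proved in Section S.3. Section S.4 treats power, and Section S.5 proves Proposition 1.

Assumptions 1–3 are in force throughout. The letter $C$ denotes constants that may depend on $B$, $b$ and fixed parameters such as $\varepsilon$ and $c$, but not on $m$, $\mu$ or the set of locations considered. Inequalities and maxima of vectors are coordinatewise, and $t+x$ means $(t_1+x,t_2+x)$ for a scalar $x$.

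## S.1 Proof of Theorem 1

For $s\in\mathcal S_0$, put

$$
Z(s)=T_2(s)-\mu(s)/\sigma(s),\qquad Y(s)=U(s)+\rho(s)Z(s).
$$

The pair $(Y(s),Z(s))$ is a deterministic translate of $(T_1(s),T_2(s))$. Since $\mu(s)\le0\le\rho(s)$, it dominates that pair, with equality when $\mu(s)=0$. Also, $Z(s)$ is standard normal and independent of $U(s)$.

For $I\subseteq\mathcal S_0$, define

$$
p_s(t)=P\{(Y(s),Z(s))\ge t\},\qquad N_I(t)=\sum_{s\in I}\mathbf 1\{(Y(s),Z(s))\ge t\},\qquad\Lambda_I(t)=\sum_{s\in I}p_s(t).
$$

Then $Eg_s(t)=p_s(t)$. Let $V_I$ and $\widehat V_I$ be the contributions of $I$ to $V$ and $\widehat V$.

Let $\mathcal E$ be the event that the bound in Assumption 3 holds and $\max_s|W(s)|/\sigma(s)\le2\sqrt{\log m}$. Then $P(\mathcal E)\to1$ uniformly in $\mu$.

**Lemma S.1.** *There are constants $C_0$ and $D$, depending only on $B$ and $b$, with the following property. Put $\delta=C_0/\log m$, and fix $\varepsilon\in(0,1)$ and $c>0$. For all large $m$, all $\mu$, all $I\subseteq\mathcal S_0$ and all $u\ge\ell$, the statements below hold on $\mathcal E$ for every $t\in\mathcal T$, outside an event of probability at most $C\{\Phi(\lambda)u\}^{-1/(8b)}$.*

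*(a) $V_I(t)\le\{\psi(c)+\varepsilon\}\{\widehat V_I(t)+Dcu\}$. Under Assumption 4 this holds with $D=1$.*

*(b) If $\mu=0$ on $I$, then*

$$
\widehat V_I(t)\le(1+\varepsilon)\Lambda_I(t)+\varepsilon u,\qquad
V_I(t)\ge N_I(t+\delta)\ge(1-\varepsilon)\Lambda_I(t)-Cu .
$$

*In addition, uniformly in $\mu$, $I$ and $t$,*

$$
\Lambda_I(t\pm\delta)=\{1+o(1)\}\Lambda_I(t)+O(1/m). \tag{S.1}
$$

**Lemma S.2.** *Let $I\subseteq\mathcal S_0$ be separated, let $x\ge1$ and $\eta\in(0,1]$, and put $\gamma'=1/(8bB)$. Suppose the cutoffs $t^1,\dots,t^J\in[-\infty,\infty)^2$ satisfy $\Lambda_I(t^j)\le x$ and $\bar\Phi(t^j_2)\le\eta$. Then the total variation distance between $(N_I(t^j))_{j\le J}$ and independent Poisson variables with the same means is at most*

$$
CJ^2x^2\eta^{\gamma'}+\sum_{j\ne k}\Lambda_I(t^j\vee t^k).
$$

**Proof of Theorem 1: upper bounds.** Apply Lemma S.1(a) with $I=\mathcal S_0$, $u=\ell$, and any constant $c'>0$ such that $a_m\ge Dc'\ell$ for all large $m$. With probability tending to one uniformly in $\mu$, every $t\in\mathcal F_q$ satisfies

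$$
V(t)\le\{\psi(c')+\varepsilon\}\{\widehat V(t)+a_m\}\le\{\psi(c')+\varepsilon\}\,qR(t).
$$

In part (i), $c'$ can be arbitrarily large, and $\psi(c')\to1$. In part (ii) with $c>0$, we have $D=1$ and let $c'\uparrow c$. For $c=0$ the upper bound is trivial.

**Proof of Theorem 1: lower bound in (ii).** Fix $y>x>0$ and $w>0$ such that

$$
H:=y\log(y/x)-y+x<1,\qquad q(w+y)>x+c. \tag{S.2}
$$

*Step 1: the signal.* Choose $\lceil w\ell\rceil+1$ locations one at a time. If the last location chosen has no neighbor among those chosen so far, choose one of its neighbors next. Otherwise choose any new location. In the end, all but at most one of the chosen locations have a chosen neighbor. Set $\mu=\log m$ on them and $\mu=0$ elsewhere.

Let $I$ consist of the nulls that have no signal among their neighbors and are not removed in Assumption 4. Then $I$ is separated, $|\mathcal S\setminus I|=O(\ell)$, and $(Y(s),Z(s))$ is centered for $s\in I$.

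*Step 2: almost disjoint rectangles.* Put

$$
L=\sqrt{2\log m},\qquad d=\frac1{3B},\qquad h=\frac{\ell^2}{L},\qquad J=\lfloor dL/h\rfloor=e^{\{1-o(1)\}\ell}.
$$

For $1\le j\le J$, let $t_2^j=(1-2d)L+jh$, which is at most $(1-d)L$. Since $\rho(s)\ge0$,

$$
\Lambda_I(0,t_2^j)\ge|I|\,\bar\Phi\{(1-d)L\}/2\gg\ell,\qquad\Lambda_I(L,t_2^j)\le m\bar\Phi(L)\le1 .
$$

So there is $t_1^j\in(0,L)$ with $\Lambda_I(t^j)=x\ell$.

For $s\in I$, write $\rho=\rho(s)$ and $p_s(t_1^j,t_2)=\int_{t_2}^\infty f(z)\,dz$, where

$$
f(z)=\phi(z)\,\bar\Phi\{(t_1^j-\rho z)/\sqrt{1-\rho^2}\}.
$$

The inequality $\phi(v)/\bar\Phi(v)\le1+\max(v,0)$ gives, for $z\ge t_2^j$,

$$
(\log f)'(z)\le C+\max\Big\{-z,\ -\frac{z-\rho t_1^j}{1-\rho^2}\Big\}\le C-dL .
$$

The last step uses $z\ge(1-2d)L$ and $\rho t_1^j\le(1-3d)L$. Hence, for $j<k$ and large $m$,

$$
\Lambda_I(t^j\vee t^k)\le\Lambda_I(t_1^j,t_2^j+h)\le x\ell\,e^{-d\ell^2/2}.
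$$

Also $\bar\Phi(t_2^j)\le m^{-4/9}$. The bound in Lemma S.2 therefore tends to zero.

By Stirling's formula, a Poisson variable with mean $x\ell$ equals $\lceil y\ell\rceil$ with probability $e^{-\{H+o(1)\}\ell}$. Since $H<1$, the product of this probability and $J$ diverges. Thus, with probability tending to one, $N_I(t^j)\ge y\ell$ for some $j$.

*Step 3: feasibility.* For such a $j$, take $t=t^j-\delta\in\mathcal T$. On $\mathcal E$, a signal with a signal neighbor has both statistics of order $\log m$, so it is rejected. Together with Lemma S.1(b), this gives $R(t)\ge(w+y)\ell$.

Lemma S.1(b) and (S.1) also give $\widehat V_I(t)\le\{x+o_P(1)\}\ell$. The locations outside $I$ add at most $O(\ell)\bar\Phi(t_2)/\Phi(\lambda)=o(1)$ to $\widehat V(t)$. By (S.2), $t\in\mathcal F_q$ with probability tending to one.

On that event $R(\widehat t)\ge(w+y)\ell$, while there are only $\lceil w\ell\rceil+1$ signals. Therefore

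$$
\liminf_m\sup_\mu\mathrm{FDR}_m(\mu)\ge\frac y{w+y}.
$$

*Step 4: optimization.* Letting $w$ decrease to its infimum in (S.2) gives the lower bound $\min\{1,qy/(x+c)\}$.

If $c>0$, put $\vartheta=\log(1+1/c)$ and $y=(1+1/c)x$. Then $H=\vartheta y-x/c$ is a positive multiple of $x$. Increase $x$ so that $H\uparrow1$. In the limit $\vartheta y=(x+c)/c$, so $y/(x+c)\to\psi(c)$.

If $c=0$, take $y=x/q$, with $x$ small enough that $H<1$. ∎

**Proof of Corollary 1.** Fix $c$ and $\varepsilon$. Apply Lemma S.1(a) to the nulls of each group with $u=u_m/(Dc)$, which exceeds $\ell$ for large $m$. The exceptional events have total probability at most $CG_m\{\Phi(\lambda)u_m\}^{-1/(8b)}\to0$. Summing the inequalities over the groups and using (2.5) gives $\mathrm{FDP}\le q\{\psi(c)+\varepsilon\}$. Let $c\to\infty$ and $\varepsilon\to0$. ∎

## S.2 Proofs of Lemmas S.1 and S.2

### S.2.1 Notation and two standard tools

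By Assumptions 1 and 2, a unit-variance combination of $T_1(s)$ and $T_2(s)$ has bounded coefficients on the variables $X(v)$, $v\in\mathcal N(s)\cup\{s\}$. It follows that $\sum_vr(s,v)^b\le C$ for every $s$. Rank the locations $v\ne s$ by decreasing $r(s,v)$. If $v$ has rank $n$ as seen from $s$, then

$$
r(s,v)\le Cn^{-1/b}. \tag{S.3}
$$

In particular, the graph joining pairs with $r(s,v)>1/2$ has bounded degree. Greedy coloring splits $\mathcal S$ into at most $D=D(B,b)$ separated sets.

We use two published results.

*Gaussian hypercontractivity* (Nelson, 1973). If jointly Gaussian vectors $\zeta,\zeta'$ have largest canonical correlation $r$, then $E\{f(\zeta)f'(\zeta')\}\le\|f(\zeta)\|_{1+r}\|f'(\zeta')\|_{1+r}$ for nonnegative $f,f'$. For $[0,1]$-valued functions with means $p\ge p'$, this gives

$$
E\{f(\zeta)f'(\zeta')\}\le Q:=\min\{p',\ (pp')^{1/(1+r)}\}. \tag{S.4}
$$

*The Stein–Chen coupling bound* (Barbour et al., 1992, Chapter 10). Let $\chi_\alpha$ be finitely many indicators with means $\pi_\alpha$. For each $\alpha$, let $(\chi_\beta^\alpha)_\beta$ be defined on the same probability space, with the law of $(\chi_\beta)_\beta$ given $\chi_\alpha=1$. The total variation distance between $(\chi_\alpha)_\alpha$ and independent Poisson variables with means $\pi_\alpha$ is at most

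$$
\sum_\alpha\pi_\alpha^2+\sum_{\alpha\ne\beta}\Delta_{\alpha\beta},\qquad
\Delta_{\alpha\beta}=\pi_\alpha E|\chi_\beta-\chi_\beta^\alpha|. \tag{S.5}
$$

Arbitrary nuisance means make the rejection probabilities very unequal across locations. The following dichotomy deals with this. Choose $n_0\ge2$ so that (S.3) gives $r\le1/3$ and $8r\sqrt{\log n}\le1$ at all ranks $n\ge n_0$. At such a rank,

$$
\text{either}\quad Q\le pn^{-2},\qquad\text{or}\quad p>n^{-4}\ \text{ and }\ p'>n^{-6}. \tag{S.6}
$$

Indeed, the first alternative holds if $p'\le pn^{-2}$. It also holds if $p\le n^{-4}$, because $Q\le p^{3/2}$. If neither inequality holds, the second alternative does.

### S.2.2 Some preliminary lemmas

Put $\gamma=1/(4b)$.

**Lemma S.3.** *If $L\ge1$, $|x|\le1$ and $p_s(t)\ge e^{-L}$, then $|\log p_s(t+x)-\log p_s(t)|\le C|x|\sqrt L$.*

**Lemma S.4.** *For $s\in I$, let $f_s\in[0,1]$ be a function of $(Y(s),Z(s))$. If $x\ge1$ and $\sum_sEf_s\le x$, then $\mathrm{Var}(\sum_sf_s)\le Cx^{2-\gamma}$.*

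For the next lemma, define

$$
M_{I,\lambda'}(t)=\sum_{s\in I}\frac{\mathbf 1\{Z(s)<\lambda'\}}{\Phi(\lambda')}\,g_s(t).
$$

Its mean is $\Lambda_I(t)$, because $Z(s)$ and $U(s)$ are independent.

**Lemma S.5.** *Fix $\varepsilon\in(0,1)$ and $c>0$, and suppose $\Phi(\lambda')\ell\to\infty$. For all large $m$, all separated $I\subseteq\mathcal S_0$ and all $u\ge\ell$, the following hold for every $t\in\mathbb R^2$, outside an event of probability at most $C\{\Phi(\lambda')u\}^{-\gamma/2}$:*

$$
(1-\varepsilon)\Lambda_I(t)-Cu\le N_I(t)\le\{\psi(c)+\varepsilon\}\{\Lambda_I(t)+cu\},
$$

$$
|M_{I,\lambda'}(t)-\Lambda_I(t)|\le\varepsilon\{\Lambda_I(t)+u\}.
$$

### S.2.3 Detailed proofs

**Proof of Lemma S.1.** For (S.1), apply Lemma S.3 with $L=2\log m$ to each $s$ for which $p_s(t)$ or $p_s(t\pm\delta)$ is at least $m^{-2}$. The other locations contribute at most $1/m$ to either side. We also have $\Phi(\lambda\pm\delta)/\Phi(\lambda)\to1$, because eventually $\lambda\ge-\sqrt{2\log\ell}$.

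We next remove the estimation errors. On $\mathcal E$, after the sign adjustment,

$$
\widehat T_1=(1+e_1)T_1+e_2T_2,\qquad\widehat T_2=(1+e_3)T_2,\qquad\widehat\rho=\rho+e_4,
$$

with $e_i=O\{(\log m)^{-2}\}$ uniformly in $s$.

A null with $\mu(s)/\sigma(s)<-2\log m$ is rejected by no $t\in\mathcal T$. Removing it from $I$ leaves $V_I$ unchanged and does not increase $\widehat V_I$. So we may assume there is no such null in $I$. Then $|T_2(s)|\le3\log m$ on $I$. For $|z|\le2\log m$, it follows that

$$
\widehat T_2=T_2+O(1/\log m),\qquad\widehat T_1=(1+e_1)T_1+O(1/\log m),
$$

$$
\widehat U+\widehat\rho z=(1+e_1)(U+\rho z)+O(1/\log m).
$$

Recall that $|t_1|\le\log m$, and note that $P(|Z'|>2\log m)\le m^{-2}$. For $C_0$ large enough, we obtain

$$
\mathbf 1\{(T_1,T_2)\ge t+\delta\}\le\mathbf 1\{(\widehat T_1,\widehat T_2)\ge t\}\le\mathbf 1\{(T_1,T_2)\ge t-\delta\},
$$

$$
g_s(t+\delta)-m^{-2}\le\widehat g_s(t)\le g_s(t-\delta)+m^{-2}.
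$$

Since $(T_1,T_2)\le(Y,Z)$, these inequalities give

$$
V_I(t)\le N_I(t-\delta),\qquad\widehat V_I(t)\ge\{1-o(1)\}M_{I,\lambda-\delta}(t+\delta)-1. \tag{S.7}
$$

If $\mu=0$ on $I$, then $(T_1,T_2)=(Y,Z)$, and they also give

$$
V_I(t)\ge N_I(t+\delta),\qquad\widehat V_I(t)\le\{1+o(1)\}M_{I,\lambda+\delta}(t-\delta)+1. \tag{S.8}
$$

Split $I$ into at most $D$ separated sets. Apply Lemma S.5 to each, with $\lambda'=\lambda\pm\delta$ and a small $\varepsilon'$ in place of $\varepsilon$, and add the results. By (S.1) and (S.7),

$$
V_I(t)\le\{\psi(c)+\varepsilon'\}\big[\{1+o(1)\}\Lambda_I(t)+Dcu+1\big],
$$

$$
\widehat V_I(t)\ge\{1-\varepsilon'-o(1)\}\Lambda_I(t)-D\varepsilon'u-2 .
$$

Since $u\ge\ell\to\infty$, part (a) follows for $\varepsilon'$ small enough. Under Assumption 4 we use a single separated set. The removed locations add at most $B=o(u)$ to $V_I$, so we may take $D=1$. Part (b) follows in the same way from (S.1) and (S.8). ∎

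**Proof of Lemma S.2.** For $\alpha=(s,j)$, let $\chi_\alpha=\mathbf 1\{(Y(s),Z(s))\ge t^j\}$. It suffices to bound (S.5).

*The coupling.* Let $\zeta_v$ be the standard bivariate normal vector obtained by centering and whitening $(Y(v),Z(v))$. Fix $\alpha=(s,j)$. For $v\ne s$, write $\zeta_v=A_v\zeta_s+\omega_v$, where $(\omega_v)_v$ is independent of $\zeta_s$ and $\|A_v\|_{\rm op}=r(s,v)$.

Replace $\zeta_s$ everywhere by an independent copy $\zeta'$. Let $F_\alpha$ be the event, determined by $\zeta'$, that indicator $\alpha$ equals one after the replacement. Conditioning on $F_\alpha$ leaves the law of the original field unchanged, and gives the new indicators the required conditional law. Thus

$$
\Delta_{\alpha\beta}=P(F_\alpha\text{ occurs and the replacement changes }\chi_\beta)\le\pi_\alpha\pi_\beta+E(\chi_\alpha\chi_\beta). \tag{S.9}
$$

*Pairs at one location.* Every $\pi_\alpha$ is at most $\eta$. By (S.9), these pairs and the first sum in (S.5) together contribute at most

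$$
J^2x\eta+\sum_{j\ne k}\Lambda_I(t^j\vee t^k).
$$

*Pairs at different locations.* Let $\beta=(v,k)$ with $v\ne s$, and put $r=r(s,v)$. Let $p\ge p'$ be the ordered values of $\pi_\alpha$ and $\pi_\beta$. Let $n$ be the rank of the location carrying $p'$, as seen from the location carrying $p$. By (S.4) and (S.9), $\Delta_{\alpha\beta}\le2Q$.

Put $n_1=n_0\eta^{-1/(4B)}$. For $n\le n_1$, separation gives

$$
\Delta_{\alpha\beta}\le2p^{2/(1+r)}\le2p\,\eta^{1/(2B)}.
$$

For $n>n_1$, the first alternative in (S.6) gives $\Delta_{\alpha\beta}\le2pn^{-2}$.

In the second alternative, the event $|\zeta_s|\vee|\zeta'|>4\sqrt{\log n}$ has probability at most $2n^{-8}\le2pn^{-2}$. Outside this event, the replacement moves $Y(v)$ and $Z(v)$ by at most $w=8r\sqrt{\log n}\le1$. A change in $\chi_\beta$ then requires the original pair to be at least $t^k-w$ but not at least $t^k+w$. This requirement is independent of $F_\alpha$. By Lemma S.3 with $L=6\log n$, and by (S.3), its probability is at most $C\pi_\beta r\log n\le C\pi_\beta n^{-1/(2b)}$.

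In both alternatives, therefore,

$$
\Delta_{\alpha\beta}\le2pn^{-2}+Cpp'n^{-1/(2b)}\qquad(n>n_1).
$$

Fix the index carrying $p$, and sum over the other index. The result is at most

$$
CJp\{n_1\eta^{1/(2B)}+n_1^{-1}+xn_1^{-1/(2b)}\}\le CJpx\eta^{\gamma'}.
$$

Since $\sum_\alpha\pi_\alpha\le Jx$, the lemma follows. ∎

## S.3 Proofs of Lemmas S.3–S.5

**Proof of Lemma S.3.** The shift $(x,x)$ has Mahalanobis length $|x|\sqrt{2/\{1+\rho(s)\}}\le\sqrt2|x|$. By the Neyman–Pearson lemma, it changes $\Phi^{-1}\{p_s(t)\}$ by at most $\sqrt2|x|$. Now use $\Phi^{-1}\{p_s(t)\}\ge-\sqrt{2L}$ and $(\log\Phi)'(v)\le1+\max(-v,0)$. ∎

**Proof of Lemma S.4.** Consider $s\ne v$ with $p=Ef_s\ge p'=Ef_v$, and let $n$ be the rank of $v$ as seen from $s$.

For $n\le n_0\sqrt x$, bound the covariance by $p$. For larger $n$, use (S.4) and (S.6). In the second alternative of (S.6),

$$
Q\le pp'(pp')^{-r}\le pp'n^{10r}\le pp'\{1+Cn^{-1/(2b)}\}.
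$$

So in either alternative, $\mathrm{cov}(f_s,f_v)\le pn^{-2}+Cpp'x^{-\gamma}$. Summing over $v$ and then over $s$ gives

$$
\mathrm{Var}\Big(\sum_sf_s\Big)\le x+2x\,(n_0\sqrt x+2+Cx^{1-\gamma})\le Cx^{2-\gamma}.\qquad∎
$$

**Proof of Lemma S.5.** Assume $I\ne\emptyset$, drop the subscripts, and write $\psi=\psi(c)$. It suffices to prove the inequalities with $C_1\varepsilon$ in place of $\varepsilon$, where $C_1$ depends only on $c$.

*Step 1: a grid.* Put $j^*=\lceil\varepsilon^{-1}\log m\rceil$. For $0\le j\le j^*$ and $k\ge0$, define $z_j$ and $x_k$ by

$$
\bar\Phi(z_j)=e^{-\varepsilon j},\qquad x_k=\varepsilon ue^{\varepsilon k}.
$$

For large $m$ we have $\Phi(\lambda')x_0\ge3$. The function $\Lambda(\cdot,z_j)$ decreases continuously and strictly from $|I|e^{-\varepsilon j}$ to zero. So there is a grid point $t_{jk}=(y_{jk},z_j)$, possibly with $y_{jk}=-\infty$, such that

$$
\Lambda(t_{jk})=\min\{x_k,\ |I|e^{-\varepsilon j}\}.
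$$

Every $t\in\mathbb R^2$ has the following two properties.

- (A) Some $t_{jk}\le t$ has $x_k\le e^{2\varepsilon}\Lambda(t)+\varepsilon u$.
- (B) If $\Lambda(t)>e^\varepsilon\varepsilon u$, some $t_{jk}\ge t$ has $\Lambda(t_{jk})=x_k\ge e^{-2\varepsilon}\Lambda(t)$.

If $t_2\ge z_{j^*}$, then $\Lambda(t)\le1$. In that case (A) holds with $t_{j^*0}=(-\infty,z_{j^*})$, and (B) is vacuous.

Otherwise $z_j\le t_2<z_{j+1}$ for some $j<j^*$. The minimum formula in (2.2) shows that $\Lambda(t_1,z_{j+1})\ge e^{-\varepsilon}\Lambda(t_1,z_j)$. For (A), take $t_{jk}$ with the least $k$ such that $x_k\ge\Lambda(t_1,z_j)$. For (B), take $t_{j+1,k}$ with the greatest $k$ such that $x_k\le\Lambda(t_1,z_{j+1})$.

Both $N$ and $M$ are nonnegative and nonincreasing in $t$. By (A) and (B), it is enough to establish, at every grid point,

$$
|M(t_{jk})-\Lambda(t_{jk})|\le\varepsilon x_k, \tag{S.10}
$$

$$
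\Lambda(t_{jk})-\varepsilon x_k-2u/\varepsilon\le N(t_{jk})\le(\psi+\varepsilon)(x_k+cu). \tag{S.11}
$$

*Step 2: the bound for $M$.* Since $g_s(t_{jk})\le e^{-\varepsilon j}$, the variable $\Phi(\lambda')e^{\varepsilon j}M(t_{jk})$ is a sum of $[0,1]$-valued terms. Its mean is at most $\Phi(\lambda')e^{\varepsilon j}x_k$. By Lemma S.4 and Chebyshev's inequality, (S.10) fails with probability at most $C\{\Phi(\lambda')e^{\varepsilon j}x_k\}^{-\gamma}$. The sum over $j$ and $k$ is at most $C\{\Phi(\lambda')u\}^{-\gamma}$.

*Step 3: the bound for $N$ when $e^{-\varepsilon j}\ge x_k^{-3/\gamma'}$.* For each $k$ there are at most $C\log x_k$ such values of $j$. Since $\psi\ge1$, a failure of (S.11) implies $|N(t_{jk})-\Lambda(t_{jk})|>\varepsilon x_k$. By Lemma S.4, the total failure probability is at most

$$
C\sum_kx_k^{-\gamma}\log x_k\le Cu^{-\gamma/2}.
$$

*Step 4: the bound for $N$ when $e^{-\varepsilon j}<x_k^{-3/\gamma'}$.* Apply Lemma S.2 with $J=1$; its proof uses only Lemma S.3. Each $N(t_{jk})$ may then be replaced by a Poisson variable $\Pi$ with mean $\Lambda(t_{jk})\le x_k$. The total error is at most

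$$
C\sum_k\ \sum_{j:\,e^{-\varepsilon j}<x_k^{-3/\gamma'}}x_k^2e^{-\gamma'\varepsilon j}\le C\sum_kx_k^{-1}\le C/u .
$$

Let $\vartheta=\log(1+1/c)$, so that $e^\vartheta-1=\vartheta\psi=1/c$. Chernoff's bound gives

$$
P\{\Pi>(\psi+\varepsilon)(x_k+cu)\}\le\exp\{x_k(e^\vartheta-1)-\vartheta(\psi+\varepsilon)(x_k+cu)\}\le e^{-u-\vartheta\varepsilon x_k}.
$$

With exponent $-\varepsilon$, it also gives

$$
P\{\Pi<\Lambda(t_{jk})-\varepsilon x_k-2u/\varepsilon\}\le e^{-2u-\varepsilon^2x_k/2}.
$$

The number of values of $j$ is $j^*+1\le C\log m\le Ce^u$. So these tail probabilities sum to at most $C/u$. Adding the bounds from Steps 2–4 completes the proof. ∎

## S.4 Power Analysis

### S.4.1 Proof of Theorem 2

On $\mathcal E$, the signals contribute at most

$$
\sum_{s\notin\mathcal S_0}\mathbf 1\{T_2(s)<\lambda+\delta\}/\Phi(\lambda)
$$

to $\widehat V(t)$, for every $t$. The term for $s$ has mean $\Phi\{\lambda+\delta-\mu(s)/\sigma(s)\}/\Phi(\lambda)\le1+o(1)$. Since $\lambda\to-\infty$, this mean tends to zero uniformly over $\mu(s)>h$, for each fixed $h>0$. By (4.1), the sum is $o_P(m_1)$.

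Fix $q''\in(q',q)$ and then a small $\varepsilon>0$. Write $\Lambda=\Lambda_{\mathcal S_0}$. We combine the bound just obtained with Lemma S.1(b), Theorem 1(i) and $\ell+a_m=o(m_1)$. With probability tending to one, every feasible cutoff has FDP at most $q+\varepsilon$, and for all $t\in\mathcal T$,

$$
\widehat V(t)+a_m\le(1+\varepsilon)\Lambda(t)+\varepsilon m_1,\qquad V(t)\ge(1-\varepsilon)\Lambda(t)-\varepsilon m_1. \tag{S.12}
$$

Moreover, on $\mathcal E$ the corner $t^0=(-\log m,-\log m)$ rejects every location. This is because $\mu\ge0$, and both statistics combine boundedly many observations with bounded nonnegative coefficients.

Put $n=m_1\mathrm{PTD}^*(q')$. If $n<\sqrt\varepsilon\,m_1$, the power deficit is at most $\sqrt\varepsilon$. Otherwise, let $\widetilde t$ attain $\mathrm{PTD}^*(q')$. Then $V(\widetilde t)\le q'n/(1-q')$. For small $\varepsilon$, (S.12) gives

$$
\Lambda(\widetilde t)<\Lambda^*:=\frac{q''n}{1-q''}.
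$$

Move along the segment from $\widetilde t$ to $t^0$. Stop at the first point $t$ with $\Lambda(t)=\Lambda^*$, or at $t=t^0$ if there is no such point. The cutoff $t$ makes at least $n$ true discoveries, and $\Lambda(t)\le\Lambda^*$. By (S.12),

$$
\widehat V(t)+a_m-qR(t)\le(1-q+2\varepsilon)\Lambda^*-qn+2\sqrt\varepsilon\,n .
$$

Since $q''<q$, the right side is negative for small $\varepsilon$. Hence $t\in\mathcal F_q$ and $R(\widehat t)\ge R(t)$.

If $t=t^0$, then $R(\widehat t)=m$ and $\mathrm{PTD}(\widehat t)=1$. Otherwise $\Lambda(t)=\Lambda^*$, and

$$
m_1\mathrm{PTD}(\widehat t)\ge(1-q-\varepsilon)R(t)\ge(1-q-\varepsilon)\Big\{1+\frac{(1-\varepsilon)q''}{1-q''}-\sqrt\varepsilon\Big\}n .
$$

The coefficient of $n$ tends to one as $\varepsilon\downarrow0$ and then $q''\uparrow q$. ∎

### S.4.2 An example

Take the noise and neighborhoods of Proposition 1, with the tuning of Section 3. Place $m_1=\lfloor m^{1-\beta}\rfloor$ signals, $0<\beta<1$, in runs whose lengths tend to infinity. Give each signal the height $\sqrt{2\nu\log m}$, and set $\mu=0$ elsewhere.

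Consider the cutoff with $t_2=(1-\varepsilon)\sqrt{2\nu\log m}$ and $t_1=\sqrt\kappa\,t_2$. It discovers a proportion $1-o_P(1)$ of the signals. Its expected number of false rejections is at most

$$
m^{1-(1+\kappa)\nu(1-\varepsilon)^2}+O(m_1)\bar\Phi(t_2).
$$

If $\nu>\beta/(1+\kappa)$, this is $o(m_1)$ for small $\varepsilon$. Theorem 2 then gives $\mathrm{PTD}(\widehat t)\to1$ in probability.

If $\nu<\beta$, a cutoff on $T_2$ alone that discovers a fixed fraction of the signals also rejects at least $m^{1-\nu-o(1)}\gg m_1$ nulls. So for $\beta/(1+\kappa)<\nu<\beta$, the neighboring information raises the limiting power from zero to one.

## S.5 Proof of Proposition 1

(i) The statistics used to fit $\widehat G$ are independent standard normal variables. The fitted mixture density therefore converges to $\phi$ in Hellinger distance, in probability (Zhang, 2009, Theorem 1). Hence $\int\bar\Phi(t_1-x)\,d\widehat G(x)\to\bar\Phi(t_1)$ in probability for each fixed $t_1$. Also $\widehat\pi_0\to1$ in probability.

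Let $I$ be the separated set obtained by removing $\kappa$ locations at each end of $\mathcal S$. Fix an integer $J$ and $w\in(0,1)$. For $1\le j\le J$, define $t^j$ by

$$
\bar\Phi(t_1^j)=w^j,\qquad\bar\Phi(t_2^j)=w^{-j}/|I| .
$$

Then $\Lambda_I(t^j)=1$, and $\Lambda_I(t^j\vee t^k)\le w$ for $j\ne k$. At each $t^j$, the estimate (2.1) equals $1+a_m+o_P(1)$.

Choose an integer $n$ with $qn>2+\sup_ma_m$. Outside an event of vanishing probability, $t^j$ is feasible whenever $N_I(t^j)\ge n$. In that case the procedure makes a rejection, and its FDP is one. Lemma S.2 gives

$$
\liminf_m\mathrm{FDR}\ge1-(1-e^{-1}/n!)^J-J^2w .
$$

Let $w\to0$ and then $J\to\infty$.

(ii) Put $n=\lceil(1+a_m)/\{q\Phi(\lambda)\}\rceil$. Away from the ends of $\mathcal S$, there are of order $m/(1+a_m)$ disjoint intervals of length $n(\kappa+1)$. The set $\widetilde{\mathcal S}$ meets at most $\widetilde m$ of them. So one of these intervals is missed with probability tending to one.

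Divide that interval into $n$ blocks of length $\kappa+1$. Set $\mu=10\sqrt{\kappa\log m}$ at the block centers and $\mu=0$ elsewhere. The $\kappa n$ nulls in the interval have $ET_1(s)=10\sqrt{\log m}$, and every location outside it has $ET_1(s)=0$.

The support of $\widehat G$ lies within the range of the data used to fit it (Lindsay, 1983). With probability tending to one, it therefore lies below $2\sqrt{\log m}$. At the cutoff $(5\sqrt{\log m},-\log m)$, the estimate (2.1) is then at most $(1+a_m)/\Phi(\lambda)\le qn$.

With probability tending to one, this cutoff also rejects all $\kappa n$ nulls in the interval, so it is feasible. The selected cutoff then makes at least $\kappa n$ rejections, of which at most $n$ are true. Its FDP is at least $1-1/\kappa$. ∎
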